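# The Bayesian Network Structures That Greedy Search over Restricted Acyclic Partially Directed Graphs Always Recovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted acyclic partially directed graphs (RPDAGs) were introduced so that a local search for a Bayesian network could postpone decisions about the directions of arcs. In this paper, we determine exactly when this postponement is enough. In the large-sample limit, greedy RPDAG search recovers a directed acyclic graph (DAG) from every faithful discrete distribution if and only if the DAG is *tame*. This means that, up to equivalence, every loop has at least three head-to-head nodes, apart from the loops inside certain cliques and windmills that receive no arcs. On a tame DAG, the search never inserts a wrong edge. On any other DAG, there are distributions for which it fails however ties are broken. The tame DAGs are also exactly those for which Greedy Equivalence Search never needs its backward phase. This property was known for Gaussian polytrees, whereas tame DAGs may have unbounded treewidth and of the order of $n^{3/2}$ arcs without containing a triangle. A finite-sample guarantee is also presented, together with sparse networks on which the RPDAG search returns quadratically many arcs.

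## 1. Introduction

A *Bayesian network* (Pearl, 1988) describes a joint distribution by means of a DAG, which encodes conditional independences, and one conditional distribution for each node. The DAG is usually learned from data either by testing independences (Spirtes, Glymour & Scheines, 1993) or by optimizing a *scoring function* with a *search* procedure (Heckerman, Geiger & Chickering, 1995). The most common search procedures are greedy, and two kinds of guarantee are available for them.

The first kind requires a rich neighborhood. Greedy Equivalence Search (GES) inserts edges in a forward phase and deletes edges in a backward phase, and at each step it considers every DAG equivalent to the current one. Given enough data from a faithful distribution, it finds the true equivalence class (Chickering, 2002; see also Castelo & Kočka, 2003; Chickering & Meek, 2015). However, a configuration may have exponentially many neighbors, and the forward phase may insert false edges.

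The second kind restricts the true structure. Trees and polytrees can be recovered from a greedily built spanning tree (Chow & Liu, 1968; Rebane & Pearl, 1987). Nandy, Hauser and Maathuis (2018) showed that the forward phase of GES, on its own, recovers a Gaussian polytree.

Acid and de Campos (2003) proposed a search space that lies between DAGs and equivalence classes, the space of RPDAGs. A configuration has only $O(n^2)$ neighbors, and there is no operator for reversing an arc. Directions are left open until two arcs meet head to head, and that decision stands as long as both arcs remain. In their experiments the search hardly ever backtracked: on the Alarm data, for example, it used 49 moves to build 46 edges. This suggests a question which, as far as we know, has not been studied: *for which true structures are the decisions of this search always right?*

In this paper we give a complete graphical answer. We also show that the same structures are exactly those for which the forward phase of GES is always sufficient. For discrete variables, they therefore form the largest class to which the polytree guarantee can be extended.

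The remaining sections are arranged as follows. Section 2 contains the preliminaries and describes both searches in the large-sample limit. Section 3 defines tame DAGs and states the main theorem. Section 4 proves that the searches succeed on tame DAGs. Section 5 proves that they can fail on all other DAGs, and compares the results with earlier work. Section 6 contains the conclusions and some open problems.

## 2. Greedy Search over RPDAGs and over Equivalence Classes

We consider DAGs on a set of $n$ variables, and write $Pa_H(y)$ for the parent set of $y$ in $H$. An *h-h pattern* is a pair of arcs $x\to y\leftarrow z$. It is a *v-structure* if $x$ and $z$ are not adjacent. A *loop* is a cycle of the skeleton. An *h-h node* of a path or loop is a node at which two of its edges form an h-h pattern. Every loop of a DAG has an h-h node. A *trek* is a path without h-h nodes. A path is *unshielded* if no two nodes at distance two along it are adjacent.

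We write $H\simeq H'$ if $H$ and $H'$ are *equivalent*, i.e. have the same d-separations.

**Theorem 1 (Verma & Pearl, 1990)** *$H\simeq H'$ holds exactly when the skeletons and the v-structures of $H$ and $H'$ coincide.*

An arc of $G$ is *compelled* if it belongs to all the DAGs equivalent to $G$. The *completed PDAG* of $G$ keeps the compelled arcs and replaces the others by undirected links. Its *chain components* are the connected components formed by the links. A *diamond* is a graph with four nodes and five edges.

**Theorem 2 (Andersson, Madigan & Perlman, 1997)** *The completed PDAG of $G$ has the following properties.*

1. *It has no partially directed cycle and no induced subgraph $x\to y - z$, and its chain components are chordal.*
2. *Each of its arcs $x\to y$ lies in an induced subgraph which is (a) $z\to x\to y$, (b) $x\to y\leftarrow z$, (c) a triangle containing $x\to z\to y$, or (d) a graph whose skeleton is a diamond.*
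3. *The DAGs equivalent to $G$ are those obtained by directing each chain component without directed cycles or v-structures.*

We write $H\approx H'$ if $H$ and $H'$ have the same skeleton and the same h-h patterns. This implies $H\simeq H'$. An RPDAG represents one class of the relation $\approx$, whose members are its *extensions* (Acid & de Campos, 2003, Proposition 4). For instance, a connected component that is a tree without h-h patterns may be rooted at any node without changing the RPDAG.

The neighbors of an RPDAG $R$ are the RPDAGs obtained by inserting or deleting one arc in some extension $H$. Acid and de Campos show, in the proof of their Proposition 6, that their five operators have this form. Conversely, inserting $x\to y$ in $H$ is their operator $A\_hh(x,y,z)$ if $y$ has a parent $z$ in $H$ but none in $R$, and is $A\_arc(x,y)$ or $A\_link(x,y)$ otherwise. Deleting an arc is $D\_arc$ or $D\_link$.

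Let $\mathcal P(G)$ be the set of strictly positive distributions whose conditional independences are exactly the d-separations of $G$. Each variable may have any finite number of values greater than one. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information in bits, and we allow its arguments to overlap.

The insertion of $x\to y$ in $H$ is *legal* if $x$ and $y$ are not adjacent and $H+(x\to y)$ is acyclic. Its *gain* is $I(x;y\mid Pa_H(y))$. The *loss* of an arc $x\to y$ of $H$ is $I(x;y\mid Pa_H(y)\setminus\{x\})$.

**Definition 1 (runs)** *An* RPDAG run *starts from the empty DAG and repeats the following step, where $H$ is the current DAG.*

1. *If some legal insertion in some $H'\approx H$ has positive gain, perform one whose gain is maximum.*
2. *Otherwise, if some arc of some $H'\approx H$ has zero loss, delete one such arc.*
3. *Otherwise, stop.*

*A* forward run *is defined in the same way, with $\simeq$ in place of $\approx$ and without step 2. A run* succeeds *if it ends at a DAG equivalent to $G$, and* fails *otherwise.*

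All runs are finite, because $\sum_y I(y;Pa_H(y))$ is invariant under equivalence, increases in step 1, and is unchanged in step 2. The next observation is standard.

**Proposition 1** *Draw $N$ independent cases from $P\in\mathcal P(G)$, use the BIC or BDeu score, and start from the empty graph. With probability tending to one as $N\to\infty$, the greedy search of Acid and de Campos follows an RPDAG run, and the forward phase of GES follows a forward run.*

**Proof:** An insertion that adds $\Delta>0$ parameters changes either score by $N\hat\gamma-\frac\Delta2\log N+O_p(1)$, where $\hat\gamma$ is its empirical gain (see Chickering, 2002). If the true gain $\gamma$ is positive, the change is $N\gamma+o_p(N)$. If $\gamma=0$, then $N\hat\gamma=O_p(1)$ and the change is $-\frac\Delta2\log N+O_p(1)$. Deletions produce the opposite changes. There are finitely many moves, so with probability tending to one they are ranked as in Definition 1. □

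## 3. Tame DAGs

A simple example shows what can go wrong. Let $a$ and $b$ be independent, and let each of them be a parent of both $x$ and $y$. If $x$ and $y$ are nearly copies of the pair $(a,b)$, then $I(x;y)$ exceeds the gain of every true edge, and the first move is wrong. The loop in this example has two h-h nodes. We shall see that three h-h nodes are always enough to prevent such errors.

A *windmill* is a union of two or more triangles, its *blades*, which share one node, its *center*, and are otherwise disjoint.

**Definition 2 (tame DAG)** *A DAG is in* standard form *if it has a possibly empty family of disjoint sets of nodes, called* cores*, that satisfies the following conditions.*

1. *The skeleton induced by each core is either a complete graph with at least three nodes or a windmill.*
2. *No arc enters a core from outside, and no core contains a v-structure.*
3. *Every loop that is not contained in a core has at least three h-h nodes.*

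*A DAG is* tame *if it is equivalent to a DAG in standard form.*

**Theorem 3** *Let $G$ be a DAG with $e$ arcs.*

*(a) If $G$ is tame, then for every $P\in\mathcal P(G)$, every RPDAG run and every forward run succeeds, after exactly $e$ insertions and no deletions.*

*(b) If $G$ is not tame, there is a $P\in\mathcal P(G)$ for which every RPDAG run and every forward run fails. The variables need at most $2^{15}$ values each, and the parameters of such distributions form a set of positive measure.*

Part (a) is proved in Section 4 and part (b) in Section 5.

Let $G$ be in standard form. An edge is *inner* if both its ends lie in the same core, and *outer* otherwise. We shall often use three immediate facts:

- The head of an outer arc lies in no core.
- Every triangle lies in a core.
- A shortest path within a core is a trek.

A *bridge* is an edge that lies on no loop. We write $G[A]$ for the subgraph induced by $A$.

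**Proposition 2** *Let $G$ be in standard form and let $x,w$ be nodes. Let $A$ be the smallest set that contains $x$ and $w$, every core it meets, and the tail of every outer arc whose head it contains. Then every outer arc of $G[A]$ is a bridge of $G[A]$.*

**Proof:** Contract each core to a single node. This gives an acyclic multigraph $\bar G$ whose arcs are the outer arcs. A loop of $\bar G$, possibly a pair of parallel arcs, can be lifted to a loop of $G$ by inserting a shortest path in each core it visits. This creates no h-h node, so every loop of $\bar G$ has at least three h-h nodes.

The image of $A$ is $X\cup W$, where $X$ and $W$ consist of the images of $x$ and $w$, respectively, together with their ancestors. Two different directed paths with the same ends would yield a loop with one h-h node. Hence $\bar G[X]$ and $\bar G[W]$ are trees, each directed towards a single sink. Every arc of $\bar G[X\cup W]$ lies in one of these trees.

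The set $X\cap W$ is closed under taking parents. Suppose that $\bar G[X\cap W]$ has two sinks $s$ and $s'$. No proper descendant of $s$ or $s'$ then lies in $X\cap W$. The path between $s$ and $s'$ in $\bar G[X]$ therefore has one h-h node and no interior node in $W$. The corresponding statement holds for the path in $\bar G[W]$. Together they form a loop with two h-h nodes, which is impossible.

So the two trees are disjoint or meet in a connected subgraph, and their union is a forest. A loop of $G[A]$ through an outer arc would produce a loop in this forest. □

### 3.1 Tame DAGs, Polytrees and Simple Graphs

A DAG without triangles is tame exactly when each of its loops has at least three h-h nodes. These DAGs lie strictly between polytrees, which have no loops, and *simple graphs* (Geiger, Paz & Pearl, 1993; de Campos & Huete, 1997), whose loops have at least two h-h nodes.

They can be very different from polytrees. If we take any undirected graph and replace each edge by a common child of its ends, we obtain a tame DAG with at most two parents per node. The treewidth is therefore unbounded. The incidence graph of a projective plane, directed from points to lines, is also tame, and it has $\Theta(n^{3/2})$ arcs.

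## 4. The Search on a Tame DAG

Throughout this section, $G$ is in standard form and $P\in\mathcal P(G)$. We may assume that $G$ has at least one arc. Let $d$ be the maximum number of parents in $G$. Fix $\lambda>0$ such that, for all nodes $a,b$ and all sets $C$ of at most $d+1$ other nodes,

$$I(a;b\mid C)\neq0\ \Longrightarrow\ I(a;b\mid C)\ge\lambda. \tag{1}$$

### 4.1 Admissible Configurations

**Definition 3 (admissible DAG)** *A DAG $F$ is* admissible *if its skeleton is contained in that of $G$, its outer edges are directed as in $G$, and the parents in $F$ of the center of each windmill lie in a single blade.*

**Proposition 3**

*(a) Every admissible $F$ is a subgraph of an admissible DAG $G_F\simeq G$.*

*(b) Let $H$ be equivalent to an admissible DAG. Let $F$ be obtained from $H$ by directing the outer edges as in $G$ and leaving the inner arcs unchanged. Then $F$ is admissible and $F\approx H$.*

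**Proof:**

(a) Keep the outer arcs of $G$. Direct each complete core and each blade according to a topological order of the restriction of $F$ to it. In a blade that contains no parent of the center, choose an order that begins with the center. The result is acyclic and admissible, and has no v-structure in a core. The nodes outside the cores have the same parents as in $G$, so Theorem 1 applies.

(b) Let $H\simeq F_0$, with $F_0$ admissible. No arc of $F$ enters a core. A directed cycle of $F$ would thus lie either within a core, and so in $H$, or outside all the cores, and so in $G$. Hence $F$ is a DAG.

Consider two edges that meet at a node. If both are inner, they have the same directions in $F$ and $H$. If one is outer, they do not lie in a triangle, so they form an h-h pattern in $H$ exactly when they do in $F_0$. On this point $F_0$ and $F$ agree: at a core node the outer arc points away in both, and at any other node both edges are outer. Therefore $F\approx H$.

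Finally, two parents of a center in different blades would form a v-structure of $H$, and hence of $F_0$, which is impossible. □

Observe that all these DAGs have at most $d$ parents per node.

### 4.2 The Best Insertion

The next result is the central step: every wrong insertion is beaten by another insertion that is available in the same RPDAG.

**Proposition 4** *Let $H$ be equivalent to an admissible DAG, and let $x\to y$ be a legal insertion in $H$ with gain $\gamma>0$. Suppose that every legal insertion in every $H'\approx H$ has gain less than $\gamma+\lambda$. Then $H+(x\to y)\approx F'$ for some admissible $F'$.*

**Proof:** Take $F\approx H$ as in Proposition 3(b). Put $Z=Pa_H(y)$ and $S=\{y\}\cup Z$. Since $F\approx H$, either $Z\subseteq Pa_F(y)$, or $Z=\{z\}$ and $F$ contains $y\to z$. Put $w=y$ in the first case and $w=z$ in the second, and let $A$ be the set given by Proposition 2.

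This set contains $x$ and $S$, and it is closed under taking parents in $G_F$. Independences among its nodes can therefore be read from $G_F[A]$. Unless otherwise stated, paths and d-separations refer to this graph. Each of its outer arcs is a bridge, whose removal splits a connected component into two *sides*. The tail of a bridge d-separates the other nodes on its side from the opposite side.

As $\gamma>0$, there is a path $\pi$ from $x$ to $y$ which is active given $Z$.

• *Case 1: some outer arc $u\to v$ of $\pi$ is missing from $F$.*

Put $Q=Pa_F(v)$. The insertion $u\to v$ is legal in $F$, and its result is admissible. The nodes $x$ and $y$ lie on different sides of $u\to v$. The whole of $S$ lies on the side of $y$, because $S$ is connected in $F$. Of the two sets $\{x\}$ and $S$, let $S_u$ be the one on the side of $u$, and $S_v$ the other.

We claim that

$$I(S_u;S_v\mid u)=0,\qquad I(u;Q)=0,\qquad I(u;S_v\mid v,Q)=0 .$$

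The first two equalities hold because all the arcs into $v$ are bridges. For the third, a path from $u$ to $S_v$ that is active given $\{v\}\cup Q$ must begin with $u\to v\leftarrow u'$, where $u'\notin Q$. The bridge $u'\to v$ is then also missing from $F$, so the whole of $S_v$ lies on the side of $u'$. Every path from $S_u$ to $S_v$ then has $v$ as an h-h node. This gives $I(x;S)=0$, which contradicts $\gamma>0$.

By the claim and the chain rule, the gain of $u\to v$ in $F$ is

$$
\begin{aligned}
I(u;v\mid Q)&=I(u;v,Q)=I(u;S_v)+I(u;v,Q\mid S_v)\\
&=I(S_u;S_v)+I(u;S_v\mid S_u)+I(u;v,Q\mid S_v)\\
&=\gamma+I(x;Z)+I(u;S_v\mid S_u)+I(u;v,Q\mid S_v).
\end{aligned}\tag{2}
$$

Each of the last three terms is therefore less than $\lambda$. Using (1), we obtain in turn:

- $v\in S_v$, since otherwise $I(u;v\mid S_v)\ge\lambda$;
- $u\in S_u$, since otherwise $I(u;v\mid S_u)\ge\lambda$;
- $Q\subseteq S_v$, since otherwise $I(u;q\mid S_v)\ge\lambda$ for some $q\in Q$;
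- no $z\in Z$ is joined to $x$ by a trek, since otherwise $I(x;z)\ge\lambda$.

If $S_u=\{x\}$, then $x=u$ and $v\notin Z$, so $y=v$ and $Q\subseteq Z$. Any other $z\in Z$ would give a trek $u\to v\to z$, so $Z=Q$.

If $S_v=\{x\}$, then $x=v$, $Q=\emptyset$ and $u\notin Z$, so $y=u$. Any $z\in Z$ would give a trek $z,u,v$, so $Z=\emptyset$.

In both situations $H+(x\to y)\approx F+(u\to v)$, as required.

• *Case 2: all the outer arcs of $\pi$ belong to $F$.* We proceed in four steps.

(i) *The shape of $\pi$.* Suppose that $\pi$ has an h-h node $m$ outside the cores. Let $m'\to m$ be the arc of $\pi$ at $m$ that is nearer to $y$. Some $z\in Z$ is $m$ or a descendant of $m$, so $z$ and $y$ lie on different sides of this bridge. As they are adjacent, $z=m$ and $y=m'$. Then $y\to m$ belongs to an h-h pattern of $F$, and hence to $H$. This contradicts $m\in Pa_H(y)$, so there is no such node $m$.

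If $\pi$ had no inner edge, it would now be a trek of $F$ that avoids $Z$. This is impossible, because $Z$ d-separates $x$ from $y$ in $H$, and $F\simeq H$.

Take a maximal stretch of inner edges of $\pi$. It lies in a core $K$ and has ends $a\ne b$, with $a$ nearer to $x$. Outer arcs never enter a core, and $\pi$ has no h-h node outside the cores. The rest of $\pi$ thus consists of two directed paths of outer arcs,

$$a\to\cdots\to x\qquad\text{and}\qquad b\to\cdots\to y,$$

either of which may be a single node. No node on these two paths belongs to $Z$.

(ii) *The insertion $a\to b$ is legal in $F$.* Put $R=Pa_F(b)$, which is the set of parents of $b$ in $H$ that lie in $K$. If $b$ has a parent in $H$ outside $K$, then that arc is reversed in $F$, so it belongs to no h-h pattern and $b$ has no other parent in $H$. Consequently, one of the following holds:

- (A) $y=b$ and $Z=R$.
- (B) $y=b$, $R=\emptyset$ and $Z=\{z\}$, where $b\to z$ is an outer arc.
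- (C) $y\neq b$, $R=\emptyset$, and $H$ contains the reversed path $y\to\cdots\to b$.

To check (C), note that the node before $y$ on $\pi$ is not in $Z$, so the last arc of $\pi$ is reversed in $H$. The path from $b$ to $y$ has no h-h node in $F$, and hence none in $H$. It is therefore reversed entirely.

In all three cases $a\notin R$. Suppose that $F$ had a directed path from $b$ to $a$. This path would lie in $K$, and so also in $H$. Its continuation $a\to\cdots\to x$ creates no h-h node in $F$, so it would have the same direction in $H$. Then $x$ would be a descendant of $y$ in $H$, although $x\to y$ is legal. Hence $a\to b$ is legal in $F$, and its gain is $I(a;b\mid R)$.

(iii) *Reduction to the core.* If $x\ne a$, the first arc of $a\to\cdots\to x$ is a bridge that has $S$ on the side of $a$. Thus $I(x;y\mid Z,a)=0$, and

$$I(a;y\mid Z)=\gamma+I(a;y\mid Z,x)\ge\gamma+\lambda, \tag{3}$$

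because the part of $\pi$ from $a$ to $y$ is active given $Z\cup\{x\}$. If $x=a$, then $I(a;y\mid Z)=\gamma$.

In cases (B) and (C), the set $S\setminus\{b\}$ lies beyond an outer arc that leaves $b$. Thus $I(a;S\mid b)=0$, and

$$I(a;b\mid R)=I(a;b)=I(a;y\mid Z)+I(a;Z)+I(a;b\mid S). \tag{4}$$

A shortest path from $a$ to $b$ within $K$ is a trek. In case (B) it extends to a trek ending at $z$, so $I(a;Z)\ge\lambda$. In case (C) it avoids $S$, so $I(a;b\mid S)\ge\lambda$.

Since $I(a;b\mid R)<\gamma+\lambda$, equations (3) and (4) leave only case (A) with $x=a$. So $x,y\in K$, $Z=Pa_F(y)$, and $H+(x\to y)\approx F+(x\to y)$. If $K$ is complete, the latter DAG is admissible.

(iv) *Windmills.* Let $K$ be a windmill with center $c$. Paths between nodes of $K$ stay in $K$, because outer arcs are bridges. Hence $c$ d-separates the different blades. The DAG $F+(x\to y)$ can fail to be admissible in only two ways:

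- (α) $y=c$, and $Z$ is a nonempty subset of a blade that does not contain $x$.
- (β) $x$ and $y$ differ from $c$ and lie in different blades.

In case (β), $\gamma>0$ implies $c\notin Z$, and $I(c;y\mid Z)=\gamma+I(c;y\mid Z,x)\ge\gamma+\lambda$. The insertion $c\to y$ must then be illegal in $F$, so $c$ is a descendant of $y$.

In both cases, therefore, $c$ has a parent in $F$ outside the blade $\{c,x,x'\}$ of $x$, and so has none inside it. Moreover, $x$ is not a descendant of $c$ in $F$, since it is not a descendant of $y$. It follows that $x$ and $c$ are not adjacent in $F$. It also follows that either $x$ has no parent, or its only parent is $x'$ and $x'$ has no parent. In the latter situation we reverse $x'\to x$, which changes no h-h pattern.

We now have a DAG $H'\approx H$ in which $x$ has no parent and $c\to x$ is legal. Since $I(x;S\mid c)=0$, the gain of this insertion is

$$I(x;c)=\gamma+I(x;Z)+I(x;c\mid S).$$

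In case (α) we have $I(x;Z)\ge\lambda$, and in case (β) we have $I(x;c\mid S)\ge\lambda$. Both contradict the hypothesis, so $F+(x\to y)$ is admissible. □

**Proof of Theorem 3(a):** Equivalent DAGs have the same set $\mathcal P(G)$, so we may assume that $G$ is in standard form. We show by induction that the current DAG is equivalent to an admissible one. This is true of the empty DAG.

Suppose that the current DAG has fewer than $e$ arcs. By Proposition 3, its RPDAG has an admissible extension $F$, and some arc of $G_F$ is missing from $F$. Inserting this arc is legal and has gain at least $\lambda$. The run therefore performs an insertion of maximum gain in some DAG $H$. In both kinds of run, all the DAGs $H'\approx H$ compete in this maximum, so Proposition 4 preserves the induction hypothesis.

After $e$ steps, the current DAG is equivalent to $G$. Every legal insertion then has zero gain and every arc has positive loss, so the run stops. □

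This proof uses only d-separation and the chain rule. It therefore applies to any distribution with finite mutual informations whose independences are those of $G$, including nonsingular Gaussian distributions.

### 4.3 Finite Samples

The margin in Proposition 4 gives a sample size whose dependence on $n$ is nearly logarithmic.

**Proposition 5** *Let each variable have at most $r$ values, and score a DAG by its maximized log-likelihood per case, minus $\lambda/2$ for each arc. There is an absolute constant $C_0$ such that, if $N\ge2$ and*

$$N\ \ge\ C_0\left(\frac{r^{d+2}}{\lambda}+\frac{\log^2N}{\lambda^2}\Big((d+2)\log n+\log\frac2\delta\Big)\right),$$

*then, with probability at least $1-\delta$, the RPDAG search and the forward phase of GES both return a structure equivalent to $G$ after exactly $e$ moves.*

**Proof:** The empirical entropy of at most $d+2$ variables has bias at most $\log(1+r^{d+2}/N)$ (Paninski, 2003). Changing one case alters it by $O(\log N/N)$, so McDiarmid's inequality applies (Antos & Kontoyiannis, 2001). By a union bound over at most $n^{d+2}$ sets, all these entropies are within $\lambda/10$ of their true values with probability at least $1-\delta$.

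On this event, consider a DAG that is equivalent to an admissible one. All its gains and losses are estimated to within $0.4\lambda$. Every deletion and every insertion of zero gain then lowers the score, whereas every insertion of positive gain raises it. An insertion cannot be selected if another one has a true gain larger by at least $\lambda$. The preceding induction now applies unchanged. □

## 5. The Search on the Remaining DAGs

We first construct distributions for which the beginning of a run can be computed exactly. We then use them to obtain a list of obstructions, and prove that the list is complete.

### 5.1 Test Distributions

A *design* on $G$ is a collection of independent *items*. We use two types of item, both familiar in information theory.

- A *shared bit* on the node set $T$ of a trek is a uniform bit that is copied to every node of $T$. In particular, $T$ may be an edge or a triangle. The bit contributes $1$ to $I(s;t\mid Z)$ if $s,t\in T$ and $Z\cap T=\emptyset$, and contributes $0$ otherwise.
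- A *parity triple* on a triangle gives each of its nodes one bit, uniformly subject to their sum being even. It contributes $1$ to $I(s;t\mid Z)$ if $s$ and $t$ are in the triangle and the third node is in $Z$, and contributes $0$ otherwise.

Each variable is the tuple of the bits it receives, or an independent coin if it receives none. Each item factorizes according to $G$, and hence so does the resulting distribution $P_0$. The contributions of the items add up, so all the gains under $P_0$ are integers. An edge is *protected* if some bit is shared by exactly its two ends.

For fixed state spaces, almost all the parameter values for $G$ give a distribution in $\mathcal P(G)$ (Meek, 1995). By continuity, there is a set of parameters of positive measure for which $P\in\mathcal P(G)$ and every $I(s;t\mid Z)$ differs from its value under $P_0$ by less than $1/3$. *In this section, runs refer to such a $P$, and numerical gains refer to $P_0$.* We then have the following properties.

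- (P1) While some available insertion has positive gain under $P_0$, the run performs an insertion whose gain under $P_0$ is maximum.
- (P2) A protected edge is never deleted. If it is missing, it can be inserted in at least one direction, with gain at least $1$.
- (P3) Once an item factorizes according to the current DAG, it contributes nothing to the gain of any legal insertion, for as long as no deletion occurs.

**Proposition 6** *Suppose that a run reaches a DAG $H$ that contains two protected edges $a - c$ and $c - b$.*

*(a) In an RPDAG run, these edges form an h-h pattern at the end exactly when they do in $H$.*

*(b) If $a$ and $b$ are not adjacent in $G$, and the two edges form an h-h pattern in exactly one of $G$ and $H$, then the run fails, whichever its kind.*

**Proof:** (a) Neither edge is deleted. Whether they form an h-h pattern is unaffected by a change of extension, or by the insertion or deletion of another arc.

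(b) For an RPDAG run, use (a) and Theorem 1. A forward run never creates a d-separation. If it succeeded, a set $Z$ that d-separates $a$ and $b$ in $G$ would therefore do so in $H$. In each of the two graphs, the edges would then form an h-h pattern exactly when $c\notin Z$, which is a contradiction. □

An *anchor* on a triangle $\{a,b,c\}$, with *apex* $c$, consists of four shared bits on $\{a,c\}$, four shared bits on $\{b,c\}$, and four parity triples.

**Proposition 7** *Suppose that a design has one anchor, or two anchors on disjoint triangles, and that its other items together contribute at most $3$ to any gain. Then every run begins by building the v-structure $a\to c\leftarrow b$ of each anchor, in two steps per anchor. After this, the items of the anchors factorize according to the current DAG.*

**Proof:** The contributions of the anchors are multiples of $4$, so by (P1) they take priority. An untouched anchor contributes $4$ to the edges $a - c$ and $b - c$, and nothing to any other edge. Once one of these, say $a - c$, is present, the anchor contributes $8$ to the insertion that creates $a\to c\leftarrow b$, and at most $4$ to any other insertion. For the last assertion, note that the bits which the anchor gives to $a$ are independent of those it gives to $b$. □

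### 5.2 The Obstructions

We say that $G$ is *defeated* if there is a design, with at most $15$ bits per node, for which all runs of both kinds fail.

**Proposition 8** *Suppose that $G$ has an unshielded directed path $z_0\to\cdots\to z_k$, with $k\ge1$, a v-structure $z_0\to z_1\leftarrow q$, and a triangle $\{z_{k-1},z_k,w\}$. Then $G$ is defeated.*

**Proof:** Place an anchor on the triangle, with apex $z_{k-1}$. Place one shared bit on the edge $q - z_1$ and one on each edge of the path except the last.

The run builds $z_k\to z_{k-1}\leftarrow w$. By (P1)–(P3), it then inserts exactly the missing protected edges. None of them joins $z_k$ to $w$: if $k=1$ we have $q\neq w$, and if $k\geq2$ none of them contains $z_k$. The v-structure therefore survives, and the resulting DAG $H$ contains $z_k\to z_{k-1}$.

If the path has an h-h node in $H$, Proposition 6(b) applies at that node. Otherwise the whole path is reversed in $H$, and Proposition 6(b) applies to $z_0,z_1,q$. □

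**Proposition 9** *Suppose that $G$ has a chordless loop of length at least four with at most two h-h nodes, or that its skeleton has an induced diamond. Then $G$ is defeated.*

**Proof:** A diamond that contains a v-structure is covered by Proposition 8, with $k=1$. In all the other cases there are non-adjacent nodes $x,y$ and a loop formed by two treks

$$x,a,\dots,a',y\qquad\text{and}\qquad x,b,\dots,b',y,$$

where $a=a'$ and $b=b'$ are allowed. For a diamond, $x$ and $y$ are its non-adjacent nodes. For a chordless loop, $y$ is an h-h node. We take $x$ to be the other h-h node if there is one, and otherwise any other node of the loop that is not adjacent to $y$.

Place two shared bits on each trek, one on each of the edges $a' - y$ and $x - b$, and three on every other edge of the loop. We call these other edges *heavy*. They form two disjoint paths, from $x$ to $a'$ and from $b$ to $y$.

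Suppose that the current DAG consists of heavy edges and has no h-h pattern. A missing heavy edge gains $5$ if its head has no parent, which can be arranged by changing the root, and gains $3$ otherwise. The edge $x - y$ gains at most $4$, and any other edge gains at most $3$. So the run first inserts all the heavy edges, without creating an h-h pattern.

The maximum gain is now $4$. It is attained only by an arc between $x$ and $y$ whose head has no parent. This edge is not in $G$, so every forward run fails.

An RPDAG run has now built the path

$$a',\dots,a,\ x,\ y,\ b',\dots,b,$$

which has no h-h node. The bits on both treks factorize according to this path, so the next two steps insert $a' - y$ and $x - b$. In the resulting DAG $H$, the path still has no h-h node.

If $H$ contains $b'\to y$, it therefore contains $y\to x\to a\to\cdots\to a'$, and by acyclicity also $y\to a'$. Thus $y$ is not an h-h node of the original loop in $H$. By symmetry, neither is $x$.

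For a chordless loop, Proposition 6(b) now applies to $a',y,b'$. For a diamond, the loop must have an h-h node in $H$, which can only be $a$ or $b$, and Proposition 6(b) applies there. □

**Proposition 10** *$G$ is defeated in each of the following cases.*

*(a) It has an unshielded trek $z_0,\dots,z_{k+1}$ and two disjoint triangles $\{z_0,z_1,q\}$ and $\{z_k,z_{k+1},q'\}$.*

*(b) It has a complete set of four nodes $\{c,x,y,z\}$ and a triangle $\{c,a,b\}$ that meet only in $c$, and $x,c,a$ is an unshielded trek.*

**Proof:**

(a) Place anchors on the triangles, with apexes $z_1$ and $z_k$. Place one shared bit on each edge of the path $z_1,\dots,z_k$. The run builds the two v-structures and then inserts the missing edges of this path. These edges contain neither $z_0$ nor $z_{k+1}$, so the v-structures survive. The path $z_0,\dots,z_{k+1}$ now begins with $z_0\to z_1$ and ends with $z_k\leftarrow z_{k+1}$. It therefore has an h-h node, and Proposition 6(b) applies.

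(b) Place an anchor on $\{x,y,z\}$ with apex $x$, and an anchor on $\{c,a,b\}$ with apex $c$. Place one shared bit on each of $\{c,x,y\}$, $\{c,x,z\}$ and $\{c,x\}$. The run builds $y\to x\leftarrow z$ and $a\to c\leftarrow b$. At that point $x\to c$ gains $3$, and every other insertion gains at most $1$. So the run creates $x\to c\leftarrow a$, and Proposition 6(b) applies. □

### 5.3 Completeness of the List

The following proposition completes the proof of Theorem 3(b).

**Proposition 11** *If $G$ contains none of the configurations in Propositions 8, 9 and 10, then $G$ is tame.*

**Proof:**

(1) *No edge of a triangle is compelled.* Suppose otherwise, and fix a topological order of $G$. Among the compelled arcs $s\to t$ that lie in triangles, choose one with $t$ earliest and, subject to this, with $s$ latest.

Consider the four subgraphs in part 2 of Theorem 2. Subgraph (d) does not occur, as there is no induced diamond. By our choice, subgraph (c) occurs neither for $s\to t$ nor for any compelled arc whose head precedes $t$. Starting at $s\to t$, we can therefore move backwards along compelled arcs, using (a), until we reach an arc for which (b) holds. This produces the configuration of Proposition 8.

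(2) *Construction of the cores.* By (1), every triangle lies in a chain component. A chain component with more than one node receives no arc, since $p\to u - v$ would force a triangle with a compelled edge.

Each chain component is chordal and has no induced diamond. Its blocks, i.e. its maximal biconnected subgraphs, are therefore complete (Bandelt & Mulder, 1986). Call a block *large* if it has at least three nodes.

Suppose that two large blocks of a chain component are disjoint. Join them by a shortest path $z_1,\dots,z_k$ in the component. Choose two further nodes $z_0,q$ in the first block and two further nodes $z_{k+1},q'$ in the second. A node outside a block is adjacent to at most one of its nodes, so the path $z_0,\dots,z_{k+1}$ is unshielded. It is a trek, because a chain component contains no v-structure. This is the configuration of Proposition 10(a).

So the large blocks of a component intersect pairwise. If there are several, the tree structure of the blocks forces them all to share one node, and by Proposition 10(b) they are all triangles. Their union $K$ is thus empty, complete, or a windmill.

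If $K$ is empty, the component is a tree, and we direct it away from any root. Otherwise, we direct $K$ according to a linear order, with the center first if $K$ is a windmill. The remaining links of the component form trees, each attached to $K$ at one node, and we direct them away from $K$. By Theorem 2, we obtain a DAG $G'\simeq G$. The nonempty sets $K$ satisfy conditions 1 and 2 of Definition 2, and they contain all the triangles.

(3) *Every loop of $G'$ with at most two h-h nodes lies in a core.* We use induction on the length, the claim being true for triangles. A longer chordless loop has the same h-h nodes in $G'$ as in $G$, so the configuration of Proposition 9 would occur. Our loop therefore has a chord $u\to v$, which splits it into two shorter loops.

The node $u$ is an h-h node of neither of them. The node $v$ is an h-h node of both only if it is an h-h node of the original loop. The two loops thus have at most three h-h nodes in total. Each has at least one, and so each has at most two. By induction, each lies in a core, and the two cores coincide because both contain $u$. □

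### 5.4 The Size of the Error

A single early decision can make the final structure dense.

**Proposition 12** *For every $m\ge2$ there is a DAG $G$ with $2m+2$ nodes, $3m+1$ arcs and at most two parents per node, and there is a $P\in\mathcal P(G)$, such that every RPDAG run ends with at least $m(m-1)/2$ arcs.*

**Proof:** Let $G$ consist of the path $v_1\to\cdots\to v_{2m}$, the arcs $v_i\to v_{2m+1-i}$ for $i<m$, and the arcs $v_{2m}\to a$, $v_{2m}\to b$ and $a\to b$. Place an anchor on $\{v_{2m},a,b\}$ with apex $v_{2m}$. Place one shared bit on each edge of the path, and one on the trek $v_1,\dots,v_{2m},a$.

After $a\to v_{2m}\leftarrow b$ has been built, no gain exceeds $2$. This value is attained exactly by an edge of the path whose head has no parent on the trek. Such insertions create no h-h node on the trek. One of them is available whenever an edge $v_i - v_{i+1}$ is missing: root the component of $v_i$ at $v_i$, and insert $v_{i+1}\to v_i$. The run therefore builds $a\to v_{2m}\to\cdots\to v_1$. By Proposition 6(a), the final DAG $H$ also contains this directed path.

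Let $m<j<k\le2m$. The set $Pa_H(v_j)$ contains none of $v_1,\dots,v_m$, so it does not block the trek

$$v_k\leftarrow v_{2m+1-k}\to\cdots\to v_{2m+1-j}\to v_j$$

of $G$. If $v_j$ and $v_k$ were not adjacent in $H$, the insertion $v_k\to v_j$ would be legal and would have positive gain under $P$, and the run would not have stopped. Hence $\{v_{m+1},\dots,v_{2m}\}$ is complete in $H$. □

### 5.5 Comparison with Other Results

The closest earlier result is that of Nandy et al. (2018, Theorem 5.3 of the arXiv version). They treat the forward phase of GES for Gaussian distributions whose skeleton is a forest, and they point out its connection with the Chow–Liu algorithm. Theorem 3(a) removes the Gaussian assumption, replaces forests by tame DAGs, and needs only the RPDAG neighborhood. Case 1 of Proposition 4 develops the data-processing argument that underlies the recovery of trees and polytrees (Chow & Liu, 1968; Rebane & Pearl, 1987). Proposition 2 is what allows this argument to be used in graphs with many loops.

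The negative results that we know of concern particular examples. Acid and de Campos (2003) show that hill climbing over DAGs can fail on a single v-structure. Since this DAG is tame, Theorem 3(a) shows that the RPDAG space does remove the difficulty for which it was designed. Nandy et al. (2018, Example 1) give a four-node Gaussian network on which hill climbing over DAGs and two restricted versions of GES fail. Its graph is an instance of Proposition 8 with $k=1$. Theorem 3(b) supplies a counterexample, for the two searches studied here, on every structure that is not tame.

It should be noted that Theorem 3 describes the behavior of these searches, and not the limits of efficient learning. For example, all simple graphs can be recovered with independence tests of order zero and one (de Campos & Huete, 1997), although many of them are not tame.

## 6. Concluding Remarks

We have characterized the structures that greedy RPDAG search recovers from every faithful discrete distribution. Two consequences concern the design of search methods. First, the deletion operators do not enlarge this class: whenever the search is guaranteed to succeed, it does so without them. Secondly, replacing the quadratic RPDAG neighborhood by all the insertions available in an equivalence class does not enlarge the class either. It is the combination of deletions with full equivalence classes, as in GES, that extends the guarantee from tame DAGs to all DAGs.

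The characterization concerns the worst case over parameters, so a structure that is not tame may still be recovered for many distributions. Our counterexamples also use large state spaces. Tameness remains sufficient for binary and for Gaussian variables, but we have not determined the exact class in either case. Another open problem is to determine how much the class grows when arc reversal, which Acid and de Campos suggested as a further operator, is added to the search.

## References

Acid, S., & de Campos, L. M. (2003). Searching for Bayesian network structures in the space of restricted acyclic partially directed graphs. *Journal of Artificial Intelligence Research, 18*, 445–490.

Andersson, S., Madigan, D., & Perlman, M. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

Antos, A., & Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms, 19*, 163–193.

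Bandelt, H.-J., & Mulder, H. M. (1986). Distance-hereditary graphs. *Journal of Combinatorial Theory, Series B, 41*, 182–208.

Castelo, R., & Kočka, T. (2003). On inclusion-driven learning of Bayesian networks. *Journal of Machine Learning Research, 4*, 527–574.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research, 3*, 507–554.

Chickering, D. M., & Meek, C. (2015). Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. arXiv:1506.02113.

Chow, C., & Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory, 14*, 462–467.

de Campos, L. M., & Huete, J. F. (1997). On the use of independence relationships for learning simplified belief networks. *International Journal of Intelligent Systems, 12*, 495–522.

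Geiger, D., Paz, A., & Pearl, J. (1993). Learning simple causal structures. *International Journal of Intelligent Systems, 8*, 231–247.

Heckerman, D., Geiger, D., & Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning, 20*, 197–243.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 411–418.

Nandy, P., Hauser, A., & Maathuis, M. H. (2018). High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics, 46*, 3151–3183. arXiv:1507.02608.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation, 15*, 1191–1253.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

Rebane, G., & Pearl, J. (1987). The recovery of causal poly-trees from statistical data. In *Uncertainty in Artificial Intelligence 3*, 222–228.

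Spirtes, P., Glymour, C., & Scheines, R. (1993). *Causation, Prediction and Search*. Springer.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 220–227.
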